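# Global Convergence of Continuous-Time Gradient Play Is Not a Borel Property of Many-Player Polymatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected gradient flow of games in which each of $N$ players has two actions and interaction is pairwise. Call a game convergent if every solution tends to a Nash equilibrium. For each sufficiently large fixed $N$, the convergent games form a coanalytic set that is not Borel. In fact, every coanalytic subset of $[0,1]$ occurs as the convergent part of a line segment of games, each having exactly three equilibria. Hence convergence cannot be characterized by the existence of a certificate, such as an evolutionary stable point or a continuous Lyapunov function, that is drawn from a Polish space and checked by a Borel test. For rational payoffs, convergence is $\Pi^1_1$-complete. The results concern continuous time and all initial points, and the games constructed are not generic.

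*Key words:* noncooperative games, gradient dynamics, evolutionary stability, simple dynamics, coanalytic sets.

*JEL classification:* C62, C72, C73.

## 1. Introduction

Our first aim is to determine how complicated the set of games can be in which gradient play always reaches equilibrium. Our second is to draw the consequences for stability criteria.

The motivation comes from Flåm (2002). He asks whether players who follow their marginal payoffs will arrive at Nash equilibrium, and he shows that *evolutionary stable* (ES) points attract locally. For a global statement he assumes absence of cycles together with *simple dynamics*, which in forward time means that every solution converges to a rest point. He leaves it as a challenge to explore these properties in games with finitely many equilibria.

Many sufficient conditions for convergence are known; see also Rosen (1965) and Mertikopoulos and Zhou (2019). One might hope that a general enough notion of stability, or a rich enough class of Lyapunov functions, would be necessary as well. We show that this hope fails, already for the following games with bilinear interaction.

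Each player $i=1,\dots,N$ has two actions and uses the first with probability $x_i$. The profile $x$ lies in $X:=[0,1]^N$, and the payoff to $i$ is
$$\pi_i(x)=x_iF_i(x),\qquad F_i(x):=b_i+\sum_{j\ne i}A_{ij}x_j. \tag{1}$$
These *polymatrix* games $\Gamma=(A,b)$ form a Euclidean space $\mathcal G_N$ of dimension $N^2$. Gradient play is the flow
$$\dot x=P_{Tx}[F(x)], \tag{2}$$
where $P_{Tx}$ projects onto the tangent cone of $X$ at $x$. We call $\Gamma$ **convergent** if every solution of (2) has a limit as $t\to+\infty$. Such a limit is a Nash equilibrium.

Theorem 1 characterizes the parameter sets on which a rational affine family of games (1), with any number of players, can be convergent: they are exactly the effectively coanalytic sets. Theorem 2 shows that, for every large fixed $N$, the convergent games form a non-Borel subset of $\mathcal G_N$, and that the rational ones form a $\Pi^1_1$-complete set.

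Earlier negative results are of two kinds. Hart and Mas-Colell (2003) and Milionis et al. (2022) show that broad classes of dynamics must fail in some games. Closer to us is work on undecidability. Andrade, Frongillo and Piliouras (2022) prove that reachability is undecidable for the replicator dynamic, and Hirota (2026) treats noncomputable basin probabilities. Gamarnik and Katz (2010) prove that convergence of obliquely reflected paths from a given start is undecidable. Stability is undecidable for piecewise affine maps (Blondel et al. 2001a, b) and for polynomial vector fields (Korda 2026; Shevchenko, Liu and Liu 2026).

Undecidability, however, is compatible with a good characterization. Asymptotic stability, for example, is equivalent to the existence of a Lyapunov function. Our theorems exclude characterizations of that form, computable or not. In this respect they resemble the anti-classification theorem of Foreman, Rudolph and Weiss (2011), although here the systems are specified by finitely many numbers.

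The proof borrows three ideas. Stacks are stored as real numbers, following Moore (1990) and Koiran, Cosnard and Garzon (1994). Infinite branches of trees are expressed through recurrent computations, following Harel (1986). The computation runs at a shrinking scale, as in Blondel et al. (2001a, b). Our task is to carry this out exactly in continuous time, while controlling every solution. The computation always fades away, but its signals, however faint, set off large excursions by a few other players. Convergence of the game then depends on whether some computation signals infinitely often.

Section 2 constructs the computations. Section 3 realizes them by gradient dynamics and proves the theorems. Section 4 gives examples and marks the limits of the results.

## 2. Coanalytic Sets and Recurrent Computations

Fix $k\ge1$. Throughout, $t_+:=\max(t,0)$, and a *box* is a product of compact intervals, possibly degenerate.

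**Definition 1.** (Analytic and coanalytic sets) *A **tree** $T$ is a set of finite sequences of pairs $(n,d)\in\mathbb N\times\{0,1\}^k$, closed under taking initial segments. A **branch** is an infinite sequence whose initial segments all lie in $T$. Put*
$$D(T):=\Big\{\sum_{j\ge1}2^{-j}d_j:\ (n_j,d_j)_{j\ge1}\text{ is a branch of }T\Big\}.$$
*The sets $D(T)$ are the **analytic** subsets of $[0,1]^k$. Those with $T$ decidable are **effectively analytic**, or $\Sigma^1_1$. Their complements are called **coanalytic** and **effectively coanalytic** ($\Pi^1_1$), respectively.*

This is the usual tree normal form, applied to binary expansions. We use the following standard facts; see Kechris (1995) and Moschovakis (2009).

- In Polish (complete separable metric) spaces, Borel sets are analytic. So are projections, countable unions and continuous preimages of analytic sets.
- Some coanalytic subset of $[0,1]$ is not analytic.
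- A property is $\Sigma^1_1$ if it asserts the existence of a real sequence satisfying an arithmetical condition, that is, one whose quantifiers range over integers.
- There is a $\Pi^1_1$-complete set $O\subseteq\mathbb N$: it is $\Pi^1_1$, and every $\Pi^1_1$ set of integers is a computable preimage of it.

Until Theorem 1, let $T$ be a fixed decidable tree and $D:=D(T)$.

**Proposition 1.** (Membership as recurrence) *There are finitely many disjoint rational boxes $B_1,B_2,\dots$ in a nonnegative orthant, and a map $G$ from their union into that orthant, with these properties. On each box, $G$ is rational affine and preserves the first $k$ coordinates. A point $\theta\in[0,1]^k$ belongs to $D$ iff some infinite orbit of $G$, with first coordinates $\theta$, visits $B_1$ infinitely often.*

**Proof.** Consider a machine whose configuration consists of an input $v\in[0,1]^k$, a remainder $r\in[0,1]^k$, finitely many *stacks* $s\in[0,1]$, and one of finitely many control states, coded by positive integers. Each state performs at most one of the following operations and then passes control on.

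- *Push* a bit $\beta$: $s\leftarrow(s+2\beta)/3$.
- *Pop* and branch on the bit $\beta$ for which $3s-2\beta\in[0,1]$: $s\leftarrow3s-2\beta$.
- *Clear* a stack: $s\leftarrow0$.
- *Load* the input: $r\leftarrow v$.
- *Check* a digit $d\in\{0,1\}^k$: $r\leftarrow2r-d$, permitted only if the result lies in $[0,1]^k$.

The machine stops when its operation is undefined or when it enters a rejecting state. Each nonrejecting state contributes one box, or two disjoint boxes in the case of a pop. On each box the step $G$ is rational affine.

Number the pairs $(n,d)$, and also their finite sequences, effectively and bijectively. Code number $l$ by the word $1^l0$. The machine has a memory stack, a guess stack and some working stacks, and it repeats this round:

1. Clear the working stacks. Pop the code of a sequence $\sigma$ from memory.
2. Pop the code of a pair from the guess stack, and append the pair to $\sigma$ to obtain $\sigma'$.
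3. Reject unless $\sigma'\in T$.
4. Load the input, and check the digits $d_1,\dots,d_l$ of $\sigma'$ in order.
5. Push the code of $\sigma'$ onto memory, and return to step 1 through a special state that performs no operation.

This can be programmed because two stacks simulate a Turing machine. Let $B_1$ be the box of the special state. Step 4 succeeds iff
$$v-\sum_{j\le l}2^{-j}d_j\in[0,2^{-l}]^k. \tag{3}$$

Suppose $\theta\in D$. Start at step 1 with $v=\theta$, with the empty sequence in memory, and with the codes of the successive pairs of a suitable branch on the guess stack. Here an infinite word $(\beta_i)$ is stored as $\sum_i2\beta_i3^{-i}$. Every round is then completed.

Conversely, suppose an orbit with $v=\theta$, starting anywhere, visits $B_1$ infinitely often. After the first visit it performs complete rounds, each extending the sequence stored by the previous one. These sequences form a branch of $T$, and (3) gives $\theta\in D$. □

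We next reduce the computation to one kind of step. An *instruction*, acting on registers $u\in\mathbb R^n_+$, is an assignment
$$u_r\leftarrow\big(u_r+\gamma\,\ell(u)_+^2\big)_+, \tag{4}$$
where $\gamma$ is rational and $\ell$ is a rational affine function not involving $u_r$. A *program* is a finite list of instructions. An *execution* repeats the list forever, from arbitrary initial values.

**Proposition 2.** (Reduction to squares) *There are a program, an integer $M\ge4$, and distinguished registers $v_1,\dots,v_k,\mathrm{err},\mathrm{sig}$ with the following property. A point $\theta\in[0,1]^k$ belongs to $D$ iff some execution stays in*
$$U_\theta:=\{u\in[0,M]^n:\ v=\theta,\ \mathrm{err}=0\}$$
*at every step and has $\mathrm{sig}>0$ infinitely often.*

**Proof.** Call a function of the configuration $z$ *explicit* if it arises from rational affine functions by rational linear combinations and the operation $\varphi\mapsto\varphi_+^2$. Since $\varphi^2=\varphi_+^2+(-\varphi)_+^2$, products of explicit functions are explicit.

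The function $2t_+^2-4(t-\frac12)_+^2+2(t-1)_+^2$ equals $0$ for $t\le0$ and $1$ for $t\ge1$. Two disjoint boxes are separated in some coordinate. Products of rescaled copies therefore give explicit functions $\chi_j$ equal to $1$ on $B_j$ and to $0$ on the other boxes. If $G_j$ is the affine formula for $G$ on $B_j$, then $\hat G:=\sum_j\chi_jG_j$ is an explicit extension of $G$. Writing $B_j=\prod_i[l_{ji},l'_{ji}]$, we also get an explicit function
$$\psi(z):=\prod_j\sum_i\big\{(l_{ji}-z_i)_+^2+(z_i-l'_{ji})_+^2\big\}\ge0$$
that vanishes exactly on the union of the boxes.

Each of $\hat G,\psi,\chi_1$ is affine in $z$ and finitely many auxiliary quantities. Each auxiliary quantity has the form $\ell_+^2$, with $\ell$ affine in $z$ and earlier ones. Provide registers for $z$, for these quantities, and for a buffer copy of $z$.

A register bounded by $M$ is erased by (4) with $\gamma=-M$ and $\ell=1$. An erased register can be given the value $\ell_+$ as follows: expand $4\ell=(\ell+1)^2-(\ell-1)^2$ into four squares of positive parts, and apply the positive terms first. The program now reads:

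1. Erase the auxiliary registers, the buffer and sig.
2. Compute the auxiliary quantities.
3. Add $\psi(z)_+^2$ to err, add $\chi_1(z)_+^2$ to sig, and put $\hat G(z)_+$ in the buffer.
4. Erase each coordinate of $z$ other than $v$, and copy it back from the buffer.

When $z$ lies in one of the boxes and the erasures succeed, all values produced have a bound independent of $M$. Take $M$ above that bound. Every infinite orbit of $G$ with $v=\theta$ then gives an execution in $U_\theta$.

Conversely, in an execution that stays in $U_\theta$ the erasures succeed. Since err remains zero, each pass starts with $z$ in a box and replaces $z$ by $G(z)$. In both directions, the pass sets sig to $1$ if $z\in B_1$ and to $0$ otherwise. Proposition 1 completes the proof. □

## 3. Gradient Dynamics

For a variable confined to $[0,1]$ or $\mathbb R_+$, we write $\dot q=[a]$ for the projected equation with *input* $a$. Thus $\dot q=a$ unless $a$ points outward at an endpoint, in which case $\dot q=0$. Solutions are locally absolutely continuous, and equations hold almost everywhere (a.e.).

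A path in a cube or an orthant solves $\dot x=[F(x)]$ iff $F(x)-\dot x$ belongs a.e. to the normal cone at $x$. For affine $F$, each start has a unique forward solution (Brézis 1973). Solutions for two fields satisfy
$$\tfrac12\tfrac{d}{dt}\|x-x'\|^2\le\langle x-x',F(x)-F'(x')\rangle,$$
so they depend continuously on the start and on the coefficients. In particular, the limit of a convergent solution is a rest point. The rest points of (2) are the Nash equilibria.

For a continuous $2\pi$-periodic function $g$ with negative mean, put
$$\mathcal Pg(t):=\max_{0\le\sigma\le2\pi}\int_{t-\sigma}^tg .$$

**Proposition 3.** (Pulses) *Let $q\in\mathbb R_+$ solve $\dot q=[a]$, with $a$ continuous.*

*(i) Let $g$ be as above. Then $\mathcal Pg$ is a solution for the input $g$. If $a=g$, then $q=\mathcal Pg$ eventually. If $a\le g$, then $q\le\mathcal Pg$ eventually, and at all times if $q$ starts at zero.*

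*(ii) Let $g\le0$ be continuous and $2\pi$-periodic, with one zero per period, located in the interior of an interval $J$. For small $\rho>0$, the function $g+\rho$ has negative mean, and outside $\operatorname{int}J+2\pi\mathbb Z$ we have $g+\rho<0$ and $\mathcal P(g+\rho)=0$.*

*(iii) Let $a(t)=\alpha-(t-t_0)^2$ on a compact interval $J$ with $t_0$ in its interior. If $a<0$ at the left end and $q=0$ at both ends, then $\int_Jq=\frac94\alpha_+^2$.*

**Proof.** (i) By the reflection formula of Skorokhod (1961), a solution starting at time $t_1$ is
$$q(t)=\max\Big\{q(t_1)+\int_{t_1}^ta,\ \max_{t_1\le t'\le t}\int_{t'}^ta\Big\}.$$
This is monotone in $a$ and $q(t_1)$. For $a=g$, the first term tends to $-\infty$, and the inner maximum may be restricted to $t'\ge t-2\pi$. The assertions follow.

(ii) There are $\kappa>0$ and $\sigma_0\in(0,2\pi)$ such that $g\le-\kappa$ on $[t-\sigma_0,t]$ for every $t$ in question. Thus
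$$\int_{t-\sigma}^t(g+\rho)\le\rho\sigma-\kappa\min(\sigma,\sigma_0),$$
and any $\rho<\kappa\sigma_0/2\pi$ will do.

(iii) If $\alpha\le0$, then $q=0$ on $J$. Otherwise put $\sigma=t-t_0$. The solution equals $\frac13(\sigma+\sqrt\alpha)^2(2\sqrt\alpha-\sigma)$ for $-\sqrt\alpha\le\sigma\le2\sqrt\alpha$ and is zero elsewhere in $J$. The end conditions place this whole pulse in $J$. Its integral is $\frac94\alpha^2$. □

So a parabolic input produces precisely the square needed in (4). We now build a clock that supplies such inputs. We also confine it to a box in which it can stay only by eventually running exactly as intended.

**Proposition 4.** (Programs as projected flows) *There are a rational affine field $H$ on some orthant $\mathbb R^d_+$, a coordinate $\mathrm{sig}$, and boxes $Q_\theta\subset\mathbb R_+^d$ whose endpoints are rational affine functions of $\theta\in[0,1]^k$, with the following property. We have $\theta\in D$ iff*
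$$\dot Y=[H(Y)] \tag{5}$$
*has a solution that stays in $Q_\theta$ for all $t\ge0$ and has $Y_{\rm sig}(t)>0$ at arbitrarily large times.*

**Proof.** Add to the program of Proposition 2 a *calibration register*. It is written by just two consecutive instructions, with $(\gamma,\ell)=(1,2)$ and $(-4,1)$. Started at $0$, it moves to $4$ and back, so Proposition 2 remains true. Denote the instructions by $(r_j,\gamma_j,\ell_j)$, $j=1,\dots,m$.

*The clock.* Take unconstrained variables $c,s,e,f$ and a variable $p\ge0$, governed by
$$\dot c=-s,\quad\dot s=c,\quad\dot p=[c-1],\quad\dot e=Kp-2,\quad\dot f=e. \tag{6}$$
For $R\ge0$ let
$$I(R):=\int_0^{2\pi}\mathcal P(R\cos-1).$$
This function is convex, zero on $[0,1]$ and positive beyond. Hence it is continuous and strictly increasing on $[1,\infty)$.

Put $\omega:=1/10$. For $R\ge1$ we have $R\cos t-1\le(\cos t-1)+(R-1)$. By Proposition 3(ii), we can therefore fix $R^*>1$ so that $p^*:=\mathcal P(R^*\cos-1)$ vanishes on $[\omega,2\pi-\omega]$ and $K:=4\pi/I(R^*)$ is rational.

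Let $e^*$ be the periodic primitive of $Kp^*-2$ with mean zero, and let $f^*$ be a primitive of $e^*$. Then $f^*$ is periodic too. Since $e^*$ has a zero in each period and slope at least $-2$, we have $|e^*|\le4\pi$. On $[\omega,2\pi-\omega]$ we have $e^*=-2(t-\tau)$ for some $\tau$. Periodicity gives
$$4(\pi-\omega)|\tau-\pi|=|f^*(-\omega)-f^*(\omega)|\le8\pi\omega,$$
so $|\tau-\pi|<1/4$.

Normalize $f^*(\tau)=0$. Then $f^*=-(t-\tau)^2$ on $[\omega,2\pi-\omega]$. On $[-\omega,\omega]$ we have $f^*\le-(\tau-\omega)^2+8\pi\omega<0$. Thus $f^*$ is negative except at $\tau$ modulo $2\pi$.

*The windows.* For a small rational $\delta>0$ put
$$\delta_j:=j\delta,\qquad g_j:=f^*-\delta_je^*-\delta_j^2 .$$
On $[1,5]$ we have $g_j=-(t-\tau-\delta_j)^2$. Take $\delta$ so small that each $g_j$ is negative on the rest of the period and $\tau+\delta_j<4$.

Choose disjoint closed intervals $J_j\subset(1,5)$, called *windows*, centered at $\tau+\delta_j$. They are repeated modulo $2\pi$. Choose one $\rho$ for which Proposition 3(ii) applies to every pair $(g_j,J_j)$. Then choose a rational $\varepsilon>0$ with $\varepsilon|\ell_j|\le\rho$ on $[0,M]^n$ for all $j$. Adjoin to (6) the nonnegative variables
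$$\dot q_j=\big[f-\delta_je-\delta_j^2+\varepsilon\ell_j(u)\big],\qquad
\dot u_r=\Big[\frac4{9\varepsilon^2}\sum_{j:\,r_j=r}\gamma_jq_j\Big]. \tag{7}$$

*The box.* Define $Q_\theta$ by these requirements:

- $u\in U_\theta$;
- $f\in[f_-,0]$, where $f_-$ is rational and $\min f^*-\varepsilon\le f_-\le\min f^*$;
- $c,s,e\in[-C,C]$ and $p,q_j\in[0,C]$, where the integer $C$ exceeds $R^*$, $4\pi$, $\max p^*$ and every $\max\mathcal P(g_j+\rho)$.

After translating $c,s,e,f$ by large integers, their intervals lie in $(0,\infty)$. Inside $Q_\theta$, the system (6), (7) then has the form (5). We continue to use the untranslated variables.

*Solutions in the box execute the program.* Let a solution stay in $Q_\theta$. After a shift of time, $c=R\cos t$ with $R\ge0$. By Proposition 3(i), eventually $p=\mathcal P(R\cos-1)$, and $e$ gains $KI(R)-4\pi$ per period. As $e$ is bounded, $R=R^*$.

Hence $e-e^*$ is eventually constant, and the constant is zero because $f$ is bounded. Eventually, then, $f=f^*+h$ for a constant $h$. The bounds on $f$ give $-\varepsilon\le h\le0$.

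The input of $q_j$ is now $g_j+h+\varepsilon\ell_j(u)\le g_j+\rho$. So eventually $q_j$ vanishes outside the interior of its window. During $J_j$ only the register $u_{r_j}$ moves, and therefore $\ell_j(u)$ is constant there. The input of $u_{r_j}$ does not change sign within the window. By Proposition 3(iii), this register moves monotonically to
$$\big(u_{r_j}+\gamma_j(\ell_j(u)+o)_+^2\big)_+,\qquad o:=h/\varepsilon\in[-1,0]. \tag{8}$$

In each period, the calibration register gains at least
$$(2+o)^2-4(1+o)^2=-o(4+3o).$$
It is bounded, so $o=0$, and (8) becomes (4). From some time on, the registers thus follow an execution in $U_\theta$. They move monotonically within windows and rest between them. If sig is positive at arbitrarily large times, Proposition 2 gives $\theta\in D$.

*Executions give solutions in the box.* Let $\theta\in D$, and take the execution supplied by Proposition 2. Set
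$$(c,s,p,e,f)=(R^*\cos,\,R^*\sin,\,p^*,\,e^*,\,f^*),$$
start at $t=0$ with all $q_j=0$, and proceed window by window. Inside $J_j$, the pulse $q_j$ is bounded by $\mathcal P(g_j+\rho)$, so it returns to zero and carries out instruction $j$. Meanwhile $u$ moves along a segment in $U_\theta$. Outside $J_j$, the input of $q_j$ is negative and $q_j$ rests at zero. This is the required solution. □

The next planar system turns faint signals into large excursions. On $[0,1]^2$ consider
$$\dot\alpha=[\alpha-2\beta+a(t)],\qquad\dot\beta=\big[\tfrac18(\alpha-\tfrac12)\big]. \tag{9}$$

**Proposition 5.** (An amplifier)

*(i) If $a\equiv0$, the rest points of (9) are $(0,0)$ and $(\frac12,\frac14)$, and every solution converges.*

*(ii) There is $a_0>0$ with the following property. Suppose $a$ is continuous, $0\le a\le a_0$, and $a(t)>0$ at arbitrarily large times. Then the solution starting at $(0,0)$ converges to neither of those two points.*

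**Proof.** (i) At a rest point, $\alpha<\frac12$ forces $\beta=0$ and then $\alpha=0$. Likewise $\alpha>\frac12$ forces $\beta=1$ and then $\alpha=0$, which is absurd. Finally, $\alpha=\frac12$ forces $\beta=\frac14$.

If $\alpha$ ever vanishes, it stays zero and $\beta$ descends to zero. Suppose therefore that $\alpha>0$ throughout, and put $\phi:=\alpha-4\beta+\frac12$. Almost everywhere, $\dot\phi\le\phi/2$ where $\beta<1$, and $\dot\phi\le-1$ where $\beta=1$. A negative value would thus drive $\phi$ to $-\infty$. Hence $\phi\ge0$, which gives
$$\beta\le\tfrac38,\qquad\alpha-2\beta\ge\tfrac12(\alpha-\tfrac12).$$

If $\alpha$ ever exceeded $\frac12$, it would never decrease again, and $\beta$ would pass $\frac38$. So $\alpha\le\frac12$, and $\beta$ is nonincreasing. Moreover, $\beta$ never reaches zero, since afterwards we would have $\dot\alpha=\alpha$. Consequently
$$\int_0^\infty(\tfrac12-\alpha)\le8\beta(0).$$
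Being Lipschitz, $\alpha$ tends to $\frac12$. Being monotone, $\beta$ converges too.

(ii) At $(\frac12,\frac14)$ the linear part of (9) has the double eigenvalue $\frac12$. So there is a small ellipse around that point, inside the open square, across which the unforced field points strictly outward. This persists for $0\le a\le a_0$ when $a_0$ is small. The solution then never enters the ellipse.

If the solution tended to $(0,0)$, then eventually $\beta=0$ and $\dot\alpha=\alpha+a$. The next positive value of $a$ would start exponential growth of $\alpha$, a contradiction. □

For the games (1), Flåm's definition says that $\bar x$ is ES iff $\langle F(x),\bar x-x\rangle>0$ for all $x\ne\bar x$ near $\bar x$. Varying one coordinate at a time shows that such a point is a strict Nash equilibrium. The converse follows by continuity.

**Theorem 1.** (Characterization of convergence sets) *For $S\subseteq[0,1]^k$ the following are equivalent.*

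*(a) $S$ is effectively coanalytic.*

*(b) There are $N$ and an affine map $\theta\mapsto\Gamma_\theta$ from $[0,1]^k$ to $\mathcal G_N$, with rational coefficients, such that $\Gamma_\theta$ is convergent iff $\theta\in S$.*

*In (b) one may require that all $\Gamma_\theta$ have the same set of Nash equilibria, consisting of three points, exactly one of which is ES.*

**Proof.** (a) ⇒ (b). Let $D$ be the complement of $S$, and take $H(Y)=H_1Y+H_0$ and $Q_\theta$ from Proposition 4. For
$$w=(y_0,y,\alpha,\beta)\in[0,1]^{1+d+2}$$
define the affine field
$$\Phi(w):=\Big(-y_0,\ \ H_1y+y_0H_0-y,\ \ \alpha-2\beta+y_{\rm sig},\ \ \tfrac18(\alpha-\tfrac12)\Big).$$

Fix a rational $\eta\in(0,\frac12]$ such that $\eta Q_\theta\subseteq[0,\frac12]^d$ for all $\theta$. With $w'$ a second copy of $w$, express the conditions
$$w=w',\qquad y_0\le\eta,\qquad y\in y_0Q_\theta \tag{10}$$
as finitely many affine inequalities $E_l(w,w')\le0$. Their coefficients are rational affine functions of $\theta$.

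The game has one player for each coordinate of $w$ and of $w'$, one *monitor* $\mu_l$ for each inequality, and two further players $\lambda_1,\lambda_2$. Their marginal payoffs are as follows.

| Player | Marginal payoff |
|---|---|
| $w_i$ | $\Phi_i(w')-L\lambda_2$ |
| $w_i'$ | $\Phi_i(w)-L\lambda_1$ |
| $\mu_l$ | $E_l(w,w')-L\lambda_1$ |
| $\lambda_1$ | $\lambda_2+\sum_l\mu_l$ |
| $\lambda_2$ | $\lambda_1$ |

The integer $L$ exceeds all values of $|\Phi_i|+1$ and $|E_l|+1$, for all profiles and all $\theta$. No marginal payoff involves the player's own variable. So this is a game $\Gamma_\theta$ of the form (1).

*Solutions that trigger a monitor or a $\lambda_i$.* Both $\lambda_1$ and $\lambda_2$ are nondecreasing. Suppose that one of them, or some monitor, is ever positive. Then $\lambda_1$ becomes positive, and both $\lambda_i$ reach $1$ in finite time. After that, all other marginal payoffs are at most $-1$. The solution therefore ends at the strict equilibrium $x^\sharp$, where $\lambda_1=\lambda_2=1$ and all other coordinates vanish.

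*The remaining solutions.* Call these *quiet*. They have $\mu\equiv0$ and $\lambda\equiv0$. They satisfy (10) at all times, since a violation would persist over an interval and lift a monitor. Hence $\dot w=[\Phi(w)]$, and
$$y_0(t)=y_0(0)\exp(-t),\qquad y(t)\to0 .$$

If $y_0(0)=0$, then $y\equiv0$. Otherwise put $Y:=y/y_0\in Q_\theta$. The upper bounds on $y$ are inactive, so $\dot y=y_0H(Y)-y+\nu$, where $\nu_i\ge0$ and $\nu_iy_i=0$. It follows that
$$\dot Y=H(Y)+\nu/y_0 ,$$
which says that $Y$ solves (5).

This calculation is reversible. Any solution of (5) that stays in $Q_\theta$, together with any $y_0(0)\in(0,\eta]$ and any initial $(\alpha,\beta)$, yields a quiet solution. In every quiet solution, $(\alpha,\beta)$ solves (9) with $a=y_{\rm sig}$.

*The equilibria.* A constant quiet solution has $y_0=0$ and $y=0$, and its pair $(\alpha,\beta)$ is one of the two rest points in Proposition 5. Both choices give equilibria. Together with $x^\sharp$, there are thus exactly three. The two quiet ones are not strict, because player $\lambda_2$ is indifferent there.

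*Convergence.* Let $\theta\in S$. By Proposition 4, every quiet solution eventually has $y_{\rm sig}=0$. It converges by Proposition 5(i). So $\Gamma_\theta$ is convergent.

Let $\theta\notin S$, and take the solution $Y$ from Proposition 4. Choose $0<y_0(0)\le\min(\eta,a_0/M)$ and $(\alpha,\beta)(0)=(0,0)$. By Proposition 5(ii), the resulting quiet solution converges to no equilibrium. Hence it does not converge.

(b) ⇒ (a). A Lipschitz path in $X$ solves (2) iff
$$\tfrac12\|x(t')-\xi\|^2-\tfrac12\|x(t)-\xi\|^2\le\int_t^{t'}\langle F(x),x-\xi\rangle \tag{11}$$
for all rational $0\le t<t'$ and all rational $\xi\in X$. Indeed, (11) is the integrated form of the normal cone condition.

Code a path by its values at rational times. The Lipschitz property, condition (11) and failure of the Cauchy criterion at infinity are all arithmetical in this code and the payoffs. The existence of a nonconvergent solution is therefore a $\Sigma^1_1$ property of the payoffs, and hence of $\theta$. □

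**Theorem 2.** (Convergence is not Borel) *There is $N_0$ such that the following hold for every $N\ge N_0$.*

*(i) For each coanalytic $S\subseteq[0,1]$ there is a line segment $(\Gamma_\theta)_{\theta\in[0,1]}$ in $\mathcal G_N$, with real coefficients, such that $\Gamma_\theta$ is convergent iff $\theta\in S$. Every game on the segment has exactly three equilibria.*

*(ii) The convergent games form a coanalytic subset of $\mathcal G_N$ that is not analytic, and hence not Borel.*

*(iii) The convergent games in $\mathcal G_N$ with rational coefficients form a $\Pi^1_1$-complete set.*

**Proof.** Adding players whose marginal payoff is the constant $-1$ affects neither convergence nor the number of equilibria. So it suffices to find one $N$ for each assertion.

(i) We use the customary universal tree. For $k=1$, list all finite sequences of pairs effectively as $\sigma_1,\sigma_2,\dots$. Given any tree $T$, decidable or not, let $\zeta_T\in[0,1]$ have the binary digits
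$$0,1,t_1,0,1,t_2,\dots,\qquad\text{where }t_i=1\iff\sigma_i\in T.$$
This number has only one binary expansion.

For $k=2$, let $T^*$ consist of those sequences $(n_j,(d_j,d_j'))_{j\le l}$ for which $d'_{3i}=1$ whenever $3i\le l$ and $\sigma_i$ is an initial segment of $(n_j,d_j)_{j\le l}$. Then $T^*$ is a decidable tree, and
$$(\theta,\zeta_T)\in D(T^*)\iff\theta\in D(T).$$
Apply Theorem 1 once, to the complement of $D(T^*)$. Fixing the second parameter at $\zeta_T$ gives a segment whose convergent part is the complement of $D(T)$.

(ii) The last part of the proof of Theorem 1 shows that the set is coanalytic. If it were analytic, then by (i) every coanalytic subset of $[0,1]$ would be analytic, which is false.

(iii) The same part of that proof shows that the set is $\Pi^1_1$. For hardness, apply Theorem 1 to the effectively coanalytic set $\{1/(n+1):n\in O\}$. The map $n\mapsto\Gamma_{1/(n+1)}$ is the required reduction. □

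In particular, convergence of rational games in $\mathcal G_N$, $N\ge N_0$, cannot be decided even with an oracle for all true sentences of first-order arithmetic.

## 4. Examples

The first three examples apply the theorems. The fourth shows that two nearby notions of convergence are much simpler.

**Example 1.** (*Stability criteria*) A convergence theorem typically asks for some object, such as a globally superior point, a vector of weights or a Lyapunov function, that passes a test. To cover such criteria at once, let $Z$ be a Polish space and let $\mathcal R\subseteq\mathcal G_N\times Z$ be Borel. Call $\Gamma$ *certified* if $(\Gamma,z)\in\mathcal R$ for some $z$.

**Proposition 6.** (No complete criterion) *Let $N\ge N_0$, and suppose that every certified game with finitely many equilibria is convergent. Then uncountably many convergent games, each with exactly three equilibria, are not certified.*

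**Proof.** Take a segment from Theorem 2(i) whose convergent part $S$ is not analytic. Its certified part is an analytic subset of $S$. If the remainder were countable, $S$ would be analytic. □

For instance, take $Z=C(X)$, and require that $V(x(t))<V(x(0))$ whenever $t>0$ and $x(0)$ is not an equilibrium. By compactness and continuous dependence, the pairs $(\Gamma,V)$ that fail this test form a countable union of closed sets. So the test is Borel. Proposition 6 also applies to any countable collection of criteria used together, by taking the disjoint union of their spaces $Z$.

**Example 2.** (*Three players with bilinear interaction*) In the proof of Theorem 1, group the variables as $(w,\lambda_1)$, $(w',\lambda_2)$ and $\mu$. No marginal payoff involves a variable from its own group. Assign each group to a single player, who receives the sum of its payoffs. The flow is unchanged. Hence Theorems 1 and 2 also hold for three-player games with bilinear interaction, as in Proposition 7 of Flåm (2002), when the strategy sets are cubes of sufficiently high dimension.

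**Example 3.** (*A planner who adjusts payoffs*) Suppose nature draws $(\theta_1,\theta_2)$ uniformly from the unit square, after which a planner chooses $\theta_3\in[0,1]$. What is the probability that the planner can make $\Gamma_\theta$ convergent?

There is an effectively coanalytic set $S\subseteq[0,1]^3$, given by a fixed definition, whose projection onto the first two coordinates well-orders $[0,1]$ in type $\omega_1$ if Gödel's axiom of constructibility holds; see Jech (2003, Chapter 25). Such an ordering is not Lebesgue measurable, by Fubini's theorem. On the other hand, Martin's axiom together with the negation of the continuum hypothesis makes every projection of a coanalytic set measurable (Martin and Solovay 1970). Each of these two hypotheses is consistent with ZFC, provided ZFC is consistent.

Apply Theorem 1 to $S$. For the resulting rational family of games, ZFC (if consistent) neither proves nor refutes that the planner's event is measurable.

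**Example 4.** (*Attraction to an ES point, and almost every start*)

**Proposition 7.** (Two Borel notions) *Let $N$ be arbitrary. The games in which one ES point attracts every solution form an open subset of $\mathcal G_N$. The games in which the solution converges from almost every start form a Borel set.*

**Proof.** An ES point $\bar x$ is a strict equilibrium. It has a box-shaped neighborhood in which every marginal payoff points strictly towards $\bar x$, for all nearby games as well. Solutions that enter this neighborhood end at $\bar x$. If every solution enters its interior, then by continuous dependence and compactness of $X$ the same holds in all nearby games. This proves the first claim.

By the Cauchy criterion at rational times, the pairs $(\Gamma,x(0))$ that give convergent solutions form a Borel set. The measure of its sections is a Borel function of $\Gamma$. This proves the second claim. □

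The requirement that *every* solution converge, which is part of Flåm's notion of simple dynamics, is thus essential. In our games all solutions that start with $w\ne w'$ end at the ES point. Each game also has a cycle, namely the excursion of (9) from $(0,0)$ back to itself. The theorems therefore concern simplicity on its own and make no claim about its conjunction with absence of cycles. We have not determined the least $N_0$, nor whether the same conclusions hold for bimatrix games or for the discrete process with vanishing step sizes.

## References

[1] Andrade, G. P., R. Frongillo and G. Piliouras (2022). No-regret learning in games is Turing complete, arXiv:2202.11871.

[2] Blondel, V. D., O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis (2001a). Deciding stability and mortality of piecewise affine dynamical systems, *Theoretical Computer Science* 255, 687-696.

[3] Blondel, V. D., O. Bournez, P. Koiran and J. N. Tsitsiklis (2001b). The stability of saturated linear dynamical systems is undecidable, *Journal of Computer and System Sciences* 62, 442-462.

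[4] Brézis, H. (1973). *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam.

[5] Flåm, S. D. (2002). Equilibrium, evolutionary stability and gradient dynamics, *International Game Theory Review* 4, 357-370.

[6] Foreman, M., D. J. Rudolph and B. Weiss (2011). The conjugacy problem in ergodic theory, *Annals of Mathematics* 173, 1529-1586.

[7] Gamarnik, D. and D. Katz (2010). Stability of Skorokhod problem is undecidable, arXiv:1007.1694.

[8] Harel, D. (1986). Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness, *Journal of the ACM* 33, 224-248.

[9] Hart, S. and A. Mas-Colell (2003). Uncoupled dynamics do not lead to Nash equilibrium, *American Economic Review* 93, 1830-1836.

[10] Hirota, D. (2026). When basin probabilities become noncomputable in replicator dynamics, arXiv:2612.02944.

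[11] Jech, T. (2003). *Set Theory*, 3rd ed., Springer-Verlag, Berlin.

[12] Kechris, A. S. (1995). *Classical Descriptive Set Theory*, Springer-Verlag, New York.

[13] Koiran, P., M. Cosnard and M. Garzon (1994). Computability with low-dimensional dynamical systems, *Theoretical Computer Science* 132, 113-128.

[14] Korda, M. (2026). Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

[15] Martin, D. A. and R. M. Solovay (1970). Internal Cohen extensions, *Annals of Mathematical Logic* 2, 143-178.

[16] Mertikopoulos, P. and Z. Zhou (2019). Learning in games with continuous action sets and unknown payoff functions, *Mathematical Programming* 173, 465-507.

[17] Milionis, J., C. Papadimitriou, G. Piliouras and K. Spendlove (2022). Nash, Conley, and computation: impossibility and incompleteness in game dynamics, arXiv:2203.14129.

[18] Moore, C. (1990). Unpredictability and undecidability in dynamical systems, *Physical Review Letters* 64, 2354-2357.

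[19] Moschovakis, Y. N. (2009). *Descriptive Set Theory*, 2nd ed., American Mathematical Society, Providence.

[20] Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave n-person games, *Econometrica* 33, 520-534.

[21] Shevchenko, I. O., J. Liu and X. Liu (2026). Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434.

[22] Skorokhod, A. V. (1961). Stochastic equations for diffusion processes in a bounded region, *Theory of Probability and Its Applications* 6, 264-274.
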